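# Estimation of Hilbert space valued parameters under two-point Hellinger conditions

Claude

*Autonomous unpublished manuscript*

In finite dimensions, two bounds on the Hellinger affinity between pairs of parameter values give the Ibragimov–Hasminski large deviation inequality for Bayes estimators, however the observations depend on each other. We determine what these bounds, in their uniform quadratic form, imply for a parameter in a closed convex subset of a Hilbert space.

For every log-concave prior, with covariance eigenvalues $\lambda_j$, the quadratic Bayes risk has the exact order $\sum_j\min(\lambda_j,1/n)$. The constants depend only on the two bounds.

The worst case behaves differently as soon as the constants in the two bounds are unequal. For every compact convex set we find, up to constants, the best large deviation inequality that the bounds can guarantee. We also characterize the closed convex sets on which they guarantee a consistent estimator. On a cube of smoothness $s$ the guaranteed rate is $n^{-(2s-1)/(4s)}$ if $s>1/2$, and consistent estimation can be impossible if $s\le 1/2$.

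Key words: Hilbert space, dependent observations, Hellinger affinity, log-concave prior, sieve estimation.

AMS subject classification: Primary 62G05; Secondary 62C10, 62M99.

## I. Introduction

Kallianpur & Selukar (1989) set out to carry the method of Ibragimov & Hasminski (1981) over to Hilbert space valued parameters. That method is attractive because it needs no independence: its hypotheses involve the likelihood at two parameter values at a time. Their inequality for sieve estimators requires moments of order larger than the dimension of the sieve. In their drift example it gives rate exponents below $(s-\frac12)/(2s+1)$ for smoothness $s>\frac12$, and they point out that it gives no consistency without some regularity.

Later theories reached the optimal exponent $s/(2s+1)$ by other routes. Le Cam (1973), Birgé (1983) and Wong & Shen (1995) use independence. For dependent data, Ghosal & van der Vaart (2007) assume tests against balls and Kullback–Leibler bounds. The approach of Zhang (2006) and Bhattacharya, Pati & Yang (2019) removes the tests but keeps the Kullback–Leibler bounds. None of this says how far the two-point Hellinger conditions alone reach in infinite dimensions. That question is answered here.

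Let $X$ have law $P^n_\theta$, where $\theta$ lies in a closed convex subset $\Theta$ of a real separable Hilbert space $\mathbf H$. Assume that there are jointly measurable densities $f^n(x,\theta)$ w.r.t. a σ-finite measure $\nu^n$, and put
$$\rho_n(\theta,\theta')=\int\sqrt{f^n(x,\theta)f^n(x,\theta')}\,d\nu^n .$$
The conditions are that, for constants $0<A\le B$ and all $\theta,\theta'\in\Theta$,

**H1)** $\quad 1-\rho_n(\theta,\theta')\le Bn\|\theta-\theta'\|^2$,

**H2)** $\quad \rho_n(\theta,\theta')\le\exp(-An\|\theta-\theta'\|^2)$.

They are the uniform quadratic case of the conditions of Ibragimov & Hasminski (1981, Ch. I, Theorem 5.2). H1 says that the Fisher information is at most $8Bn$ in every direction. H2 is of the same type as condition C2 of Kallianpur & Selukar. A *white noise observation of precision $t$*, namely $\theta+\xi/\sqrt t$ with $\xi$ a sequence of independent standard normal coordinates, has affinity $\exp(-t\|\theta-\theta'\|^2/8)$.

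The answer is easiest to describe on the cube
$$\Theta_s=\{\theta:\ |\theta_j|\le j^{-s-1/2},\ j\ge1\}.\tag{1.1}$$
Averaged over the cube, the smallest root mean square error has order $n^{-s/(2s+1)}$, for every $s>0$ and every model satisfying H1 and H2. If $A<B$ and $s>\frac12$, the best rate that can be guaranteed uniformly over the cube is $n^{-(2s-1)/(4s)}$. If $A<B$ and $s\le\frac12$, some models have no consistent estimator.

Section II treats the Bayes risk, Section III the worst case and Section IV three examples. In each section the proofs follow the statements.

Our approach to the Bayes risk is as follows. Let $Y$ be an auxiliary white noise observation. H2 bounds the risk by the conditional mutual information $I(\theta;X\mid Y)$. We then prove that, for a log-concave prior, H1 bounds mutual information by the prior variance, with no dependence on dimension. This takes the place of a Kullback–Leibler assumption. For the worst case we construct models whose data point equally to the true parameter and to a random decoy. Any fixed parameter is so rarely the decoy that the affinities hardly change.

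## II. The Bayes risk

A prior $\Pi$ is *log-concave* if each of its finite dimensional projections has a log-concave density on some affine subspace. Examples are Gaussian measures, the uniform distribution on any finite dimensional compact convex sieve set, and the uniform distribution on (1.1). Such a prior has moments of all orders (Borell (1974)).

Let $\Lambda$ be the covariance operator of $\Pi$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. With $\theta$ drawn from $\Pi$ and $X$ from $P^n_\theta$, the Bayes risk is
$$r_n(\Pi)=E\|\theta-E(\theta\mid X)\|^2 .$$

**Theorem 2.1** *Under H1 and H2, every log-concave prior $\Pi$ on $\Theta$ satisfies*
$$\frac14\sum_j\min\Big(\lambda_j,\frac1{128Bn}\Big)\ \le\ r_n(\Pi)\ \le\ \frac{8B}{A}\sum_j\min\Big(\lambda_j,\frac1{An}\Big).$$
*The lower bound needs only H1.*

The upper bound rests on the next inequality, in which $I$ denotes mutual information.

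**Theorem 2.2** *Assume H1, put $J=8Bn$, and let $\Pi$ be a log-concave prior on $\Theta$. Then*
$$I(\theta;X)\le J\operatorname{tr}\Lambda\qquad\text{and}\qquad I(\theta;X)\le\tfrac32\sum_j\log(1+J\lambda_j).$$

**Corollary 2.1** *Assume H1 and H2 for all $n$, and let $\Pi$ be a log-concave prior on $\Theta$. Then $r_n(\Pi)\to0$. If $\sum_{j>k}\lambda_j=O(k^{-2s})$ for some $s>0$, then $r_n(\Pi)=O(n^{-2s/(2s+1)})$. If in addition the data are the initial segments of one sequence, there are estimators such that, for $\Pi$-almost every $\theta$ and every $\beta<s/(2s+1)$,*
$$n^\beta\|\hat\theta_n-\theta\|\to0\quad a.s.$$

The last result of this section shows what a first moment bound on the loglikelihood adds. With $KL$ the Kullback–Leibler divergence, the condition is

**H3)** $\quad KL(P^n_\theta,P^n_{\theta'})\le B'n\|\theta-\theta'\|^2$.

It implies H1 with $B=B'/2$.

**Theorem 2.3** *Let $\Theta$ be compact and convex, and assume H2 and H3. Then the minimax quadratic risk over $\Theta$ is at most $B'/A$ times the minimax quadratic risk over $\Theta$ for a white noise observation of precision $An$.*

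**Remark 2.1:** The estimator in Theorem 2.1 is the posterior mean, so it depends on $\Pi$. Log-concavity cannot be dropped: the proof of Theorem 3.3 gives a compactly supported prior for which $r_n(\Pi)$ does not tend to zero.

**Comparison of results:** The van Trees inequality bounds the Bayes risk from below when the prior has finite Fisher information. Theorem 2.1 gives a lower bound for all log-concave priors and, under H2, a converse.

For Gaussian priors, Theorem 2.2 follows from the inequality of Efroimovich (1979). The closest general result is that of Aras, Lee, Pananjady & Courtade (2019). For a log-concave prior on $R^k$ with $J\operatorname{tr}\Lambda<k$, it gives $I(\theta;X)\le(kJ\operatorname{tr}\Lambda)^{1/2}$. Their $J$ is averaged over directions and over the prior, which is a weaker hypothesis than H1. Under H1, Theorem 2.2 removes the dimension. A white noise observation with $J\to0$ shows that its first bound is within a factor 2 of the best possible.

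Theorem 2.3 is close to the localized bounds of Zhang (2006). It is included for contrast with Section III.

**Proofs:** Three known results are used.

**Theorem A.1** (Berman & Berndtsson (2013), Klartag (2014)) *Let $\mu$ be a probability measure with mean zero and density $e^{-V}$ on a bounded open convex set $\Omega\subset R^k$, where $V$ is smooth and convex on $R^k$. There is a smooth function $\varphi$ on $R^k$, with bounded positive definite Hessian, such that $\nabla\varphi$ is a diffeomorphism onto $\Omega$ carrying $m=e^{-\varphi}dx$ to $\mu$.*

**Theorem A.2** (Brascamp & Lieb (1976)) *If $m=e^{-\varphi}dx$ is a probability measure and $D^2\varphi$ is positive definite, then for smooth $g\in L^2(m)$,*
$$\operatorname{Var}_m g\le\int\langle (D^2\varphi)^{-1}\nabla g,\nabla g\rangle\,dm .$$

**Theorem A.3** (Guo, Shamai & Verdú (2005), Payaró & Palomar (2009)) *Let $\theta\in R^k$ have finite fourth moments, let $T=\operatorname{diag}(t_1,\dots,t_k)\ge0$, and let $Y_T=T^{1/2}\theta+\xi$ with $\xi$ standard normal and independent of $\theta$. If $\Sigma_T$ is the covariance of $\theta$ given $Y_T$, then*
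$$\frac{\partial}{\partial t_j}I(\theta;Y_T)=\tfrac12E(\Sigma_T)_{jj},\qquad \frac{\partial}{\partial t_j}E\,\Sigma_T=-E\,\Sigma_Te_je_j^\top\Sigma_T .$$

We write $Y_t,\Sigma_t$ when all $t_j=t$. If $\theta$ is log-concave, so is its law given $Y_T$. For $T>0$, Theorem A.2 and smoothing then give $\Sigma_T\le T^{-1}$.

In $\mathbf H$ we use an orthonormal basis of eigenvectors of $\Lambda$. We write $\theta^{[k]}$ for the projection on the first $k$ of them and $Y^k_t$ for the corresponding observation of $\theta^{[k]}$. Its noise is independent of $(\theta,X)$.

The first lemma is not new. It is a form of the thin-shell theorem of Klartag & Lehec (2025), and the short argument with constant 2 comes from Chen & Klartag (2026); see also Letwin (2026). We prove the version needed here in full.

**Lemma 2.1** *In Theorem A.1, if $\mu$ has covariance $\Lambda$, then $\int\|D^2\varphi\|_{HS}^2\,dm\le2\operatorname{tr}\Lambda^2$.*

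**Proof** Subscripts denote derivatives, $(\varphi^{ij})$ is the inverse Hessian, repeated indices are summed, and derivatives of $V$ are evaluated at $\nabla\varphi$. Put
$$Lg=\varphi^{ij}g_{ij}-V_ig_i,\qquad \Gamma(g,w)=\varphi^{ij}g_iw_j,\qquad\Gamma(g)=\Gamma(g,g).$$
Change of variables gives $\log\det D^2\varphi=-\varphi+V(\nabla\varphi)$. Differentiating once shows that $Lg=e^{\varphi}\partial_i(e^{-\varphi}\varphi^{ij}g_j)$. Hence $\int w\,Lg\,dm=-\int\Gamma(g,w)\,dm$ when $w$ has compact support. Differentiating twice gives
$$L\varphi_{ab}=-\varphi_{ab}+\varphi^{ip}\varphi^{jq}\varphi_{aij}\varphi_{bpq}+V_{ij}\varphi_{ia}\varphi_{jb}.$$

Let $u=\frac12\sum_{a,b}\varphi_{ab}^2$ and $v=\sum_{a,b}\Gamma(\varphi_{ab})$. At a given point, rotate the axes so that the Hessian is diagonal with entries $h_a$. Then $v=\sum_{a,b,c}\varphi_{abc}^2/h_c$. Since $V$ is convex,
$$Lu\ \ge\ v-2u+\sum_{a,b,c}\frac{\varphi_{abc}^2}{h_c}\,\frac{h_a}{h_b}\ \ge\ 2v-2u.\tag{2.1}$$
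The last step symmetrizes in $a,b$ and uses $h_a/h_b+h_b/h_a\ge2$.

Let $\chi$ be smooth and nonincreasing, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Then $w=\chi(\varphi/R)$ has compact support. Since $L\varphi=k-V_i\varphi_i$ is bounded,
$$\int\Gamma(w)\,dm\le-\frac{\sup|\chi'|}{R}\int\Gamma(\varphi,w)\,dm=\frac{\sup|\chi'|}R\int w\,L\varphi\,dm=O(1/R).$$
Also $\Gamma(u)\le2uv$ by the Cauchy–Schwarz inequality, and $u$ is bounded. Thus (2.1) gives
$$\int w^2(v-u)\,dm\le-\int w\,\Gamma(u,w)\,dm\le O(R^{-1/2})\Big(\int w^2v\,dm\Big)^{1/2}.$$
Letting $R\to\infty$ gives $\int v\,dm\le\int u\,dm$.

Finally, $\int\varphi_{ab}\,dm=\int\varphi_a\varphi_b\,dm=\Lambda_{ab}$. Applying Theorem A.2 to each $\varphi_{ab}$ and summing,
$$2\int u\,dm-\operatorname{tr}\Lambda^2\le\int v\,dm\le\int u\,dm .\qquad∎$$

Whenever only H1 is used, we extend the model to all of $\mathbf H$ by composing with the nearest point map onto $\Theta$. This preserves H1. Thus $\psi_\theta=\sqrt{f^n(\cdot,\theta)}$ is a Lipschitz map from $\mathbf H$ to $L^2(\nu^n)$ with constant $\sqrt J/2$.

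**Lemma 2.2** *Assume H1 on $R^k$, and let $\theta$ be log-concave with covariance $\Lambda$. Then*
$$E\|E(\theta\mid X)-E\theta\|^2\le2J\operatorname{tr}\Lambda^2 .$$

**Proof** It suffices to show, for bounded measurable $g$ with values in $R^k$, that
$$\big(E\langle\theta-E\theta,g(X)\rangle\big)^2\le2J\operatorname{tr}\Lambda^2\;E\|g(X)\|^2.\tag{2.2}$$
The functions $G(\theta)=E_\theta\,g$ and $E_\theta\|g\|^2$ are bounded and Lipschitz. So (2.2) is preserved when priors converge weakly together with their second moments. After convolving with a small Gaussian, restricting to a large ball and translating, we may assume that Theorem A.1 applies.

Let $\tau(\theta)$ be the Hessian of $\varphi$ at $(\nabla\varphi)^{-1}(\theta)$. Integration by parts against $m$, as in Fathi (2019), gives $E\langle\theta,G(\theta)\rangle=E\operatorname{tr}(DG\,\tau)$. The map $\psi$ is differentiable almost everywhere, and there
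$$\operatorname{tr}(DG\,\tau)=2\sum_i\int g_i\,\psi_\theta\;\partial_{\tau e_i}\psi_\theta\,d\nu^n .$$
In absolute value this is at most $\sqrt J\,(E_\theta\|g\|^2)^{1/2}\|\tau(\theta)\|_{HS}$. The Cauchy–Schwarz inequality and Lemma 2.1 give (2.2). ∎

**Proof of Theorem 2.2** First let $\theta\in R^k$. We integrate along the Gaussian observations, as in the localization of Eldan (2013). Apply Theorem A.3 with and without conditioning on $X$, and apply Lemma 2.2 conditionally on $Y_s$:
$$\begin{aligned}I(X;Y_t)&=I(\theta;Y_t)-I(\theta;Y_t\mid X)\\&=\frac12\int_0^tE\|E(\theta\mid X,Y_s)-E(\theta\mid Y_s)\|^2ds\\&\le J\int_0^tE\operatorname{tr}\Sigma_s^2\,ds\ =\ J(\operatorname{tr}\Lambda-E\operatorname{tr}\Sigma_t).\end{aligned}$$
As $t\to\infty$, $Y_t/\sqrt t\to\theta$. Lower semicontinuity of mutual information gives $I(\theta;X)\le J\operatorname{tr}\Lambda$.

In general, let $X_k$ be drawn from the model at $\theta^{[k]}$. Then $I(\theta;X_k)=I(\theta^{[k]};X_k)\le J\operatorname{tr}\Lambda$. By H1, the law of $(\theta,X_k)$ tends to that of $(\theta,X)$ in total variation. Lower semicontinuity proves the first bound.

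Apply that bound conditionally on $Y^k_t$, and compare the conditional mean with the best linear estimator. This gives
$$I(\theta;X\mid Y_t^k)\le J\Big(\sum_{j\le k}\frac{\lambda_j}{1+t\lambda_j}+\sum_{j>k}\lambda_j\Big).\tag{2.3}$$
Moreover $I(\theta;X)\le I(\theta;Y^k_t)+I(\theta;X\mid Y^k_t)$ and $I(\theta;Y_t^k)\le\frac12\sum_j\log(1+t\lambda_j)$. Take $t=J$, use $x/(1+x)\le\log(1+x)$, and let $k\to\infty$. ∎

**Lemma 2.3** *Assume H2, and let $\Pi$ be any prior on $\Theta$ with finite second moment. For every $k$, with $Y=Y^k_{An}$,*
$$An\,r_n(\Pi)\le I(\theta;X\mid Y).$$

**Proof** We may assume that the right side is finite. Then $I(\theta;X)$ is finite too. Given $X$, draw $\theta'$ from the posterior, independently of $(\theta,Y)$. Then $E\|\theta-\theta'\|^2=2r_n(\Pi)$.

Write $f,f'$ for the densities at $\theta,\theta'$ and $p$ for the marginal density of $X$. The pair $(\theta,\theta')$ has density $q=\int ff'/p\,d\nu^n$ w.r.t. $\Pi\times\Pi$. Given the pair, $X$ has density $ff'/(pq)$. Hence
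$$\rho_n(\theta,\theta')\ge E\Big(\frac{pq}{\sqrt{ff'}}\,\Big|\,\theta,\theta'\Big).$$
Take logarithms and use Jensen's inequality and H2:
$$2An\,r_n(\Pi)\le-E\log\rho_n(\theta,\theta')\le I(\theta;X)-I(\theta;\theta')=I(\theta;X\mid\theta').$$
By the chain rule, and because $\theta'$ is generated from $X$,
$$I(\theta;X\mid\theta')\le I(\theta;Y\mid\theta')+I(\theta;X\mid Y,\theta')\le I(\theta;Y\mid\theta')+I(\theta;X\mid Y).$$
The term $I(\theta;Y\mid\theta')$ is at most the mean divergence between the laws of $Y$ at $\theta$ and at $\theta'$. That is at most $\frac12An\,E\|\theta-\theta'\|^2=An\,r_n(\Pi)$. ∎

**Proof of Theorem 2.1** The upper bound follows from Lemma 2.3 and (2.3), with $t=An$ and $k\to\infty$.

For the lower bound, first let $\theta\in R^k$. Lemma 2.2 shows that
$$E\|\theta-E(\theta\mid X)\|^2\ge\tfrac12\operatorname{tr}\Lambda\qquad\text{if }\lambda_1\le1/(4J).\tag{2.4}$$
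For a general log-concave prior, put $t=4J$ and reveal $Y_t$ as well as $X$. This cannot increase the risk. Since $\Sigma_t\le1/t$, (2.4) applies conditionally on $Y_t$, and
$$r_n(\Pi)\ge\tfrac12E\operatorname{tr}\Sigma_t .$$

The function $E\operatorname{tr}(T\Sigma_T)$ is nondecreasing in each $t_j$. Indeed, by Theorem A.3 its derivative is $E(\Sigma_T-\Sigma_TT\Sigma_T)_{jj}$, which is nonnegative because $\Sigma_T\le T^{-1}$.

Choose $t_j=\min(t,1/(4\lambda_j))$. Then $E\operatorname{tr}(T\Sigma_T)$ is the Bayes risk for $T^{1/2}\theta$ in white noise of precision 1, and the covariance of $T^{1/2}\theta$ is at most $1/4$. By (2.4) with $J=1$,
$$t\,E\operatorname{tr}\Sigma_t\ge E\operatorname{tr}(T\Sigma_T)\ge\tfrac12\sum_j\min(t\lambda_j,\tfrac14).$$
Since $4t=128Bn$, this is the required bound.

In general, apply it to $(\theta^{[k]},X_k)$. For a bounded estimator $g$, H1 and dominated convergence give $E\|\theta^{[k]}-g(X_k)\|^2\to E\|\theta-g(X)\|^2$. Bounded estimators approximate the posterior mean in mean square, so the bound passes to the limit. ∎

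**Proof of Corollary 2.1** The first two statements follow from $\sum_j\min(\lambda_j,1/(An))\le k/(An)+\sum_{j>k}\lambda_j$. For $2^l\le n<2^{l+1}$, let $\hat\theta_n$ be the posterior mean given the first $2^l$ observations. Then $\sum_l4^{\beta l}\|\hat\theta_{2^l}-\theta\|^2$ has finite expectation. Apply Fubini's theorem for each rational $\beta<s/(2s+1)$. ∎

**Proof of Theorem 2.3** For any prior on $\Theta$, take $Y$ as in Lemma 2.3 and put $\bar\theta=E(\theta\mid Y)\in\Theta$. Then
$$I(\theta;X\mid Y)\le E\,KL(P^n_\theta,P^n_{\bar\theta})\le B'n\,E\|\theta-\bar\theta\|^2 .$$
As $k\to\infty$, martingale convergence shows that $r_n(\Pi)$ is at most $B'/A$ times the white noise Bayes risk.

We may take $\nu^n$ finite. The $\Theta$-valued estimators then form a weakly compact convex subset of $L^2(\nu^n;\mathbf H)$, on which the risk at each $\theta$ is convex and weakly lower semicontinuous. By the minimax theorem, the minimax risk is the supremum of the Bayes risks over finitely supported priors. ∎

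## III. The worst case

Throughout this section $0<A<B$. A set is *$\delta$-separated* if its distinct points are at least $\delta$ apart. Let $N(F,\delta)$ be the supremum of the sizes of the $\delta$-separated subsets of $F$. Let $M(h,\delta)$ be the same for $\delta$-separated subsets of $\Theta$ of diameter at most $h$. Put
$$\delta_n(h)=\sup\{\delta:\log M(h,\delta)\ge nh^2\},\qquad p_n(h)=\min\{1,\ n\,\delta_n(h)^2\}.$$

**Theorem 3.1** *There are $c,C>0$, depending only on $A$ and $B$, with the following property. Let $\Theta$ be compact and convex, and let $n^{-1/2}\le h\le\operatorname{diam}\Theta$.*

*i) There is a finite sieve, depending only on $\Theta$, $n$ and $h$, whose maximum likelihood estimator satisfies, in every model obeying H1 and H2,*
$$\sup_{\theta\in\Theta}P^n_\theta\{\|\hat\theta-\theta\|>Ch\}\le C\,p_n(h).$$

*ii) There is a model obeying H1 and H2 in which every estimator satisfies*
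$$\sup_{\theta\in\Theta}P^n_\theta\{\|\hat\theta-\theta\|\ge ch\}\ge c\,p_n(h).$$

For consistency the relevant quantity is
$$\gamma(F)=\limsup_{\delta\to0}\ \delta^2\log N(F,\delta).$$

**Theorem 3.2** *i) Let $\Theta$ be closed and convex. Every sequence of models obeying H1 and H2 admits estimators consistent at each $\theta\in\Theta$ if and only if, for each $\eta>0$, $\Theta$ is a countable union of sets with $\gamma\le\eta$.*

*ii) Let $\Theta$ be compact and convex. Every such sequence admits uniformly consistent estimators if and only if $\gamma(\Theta)=0$.*

In these two theorems the models for different $n$ need not be related. Consistency can also fail for a single stochastic process whose affinities are very close to those of white noise.

**Theorem 3.3** *Let $\mathbf H$ be infinite dimensional, and let $\omega_n>0$ increase to infinity, however slowly. There are laws $P_\theta$, $\theta\in\mathbf H$, for one sequence $X_1,X_2,\dots$ such that the affinity of the first $n$ observations satisfies*
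$$e^{-(An+\omega_n)\|\theta-\theta'\|^2}\le\rho_n(\theta,\theta')\le e^{-An\|\theta-\theta'\|^2}\qquad\text{for all }n,\theta,\theta',$$
*and no sequence of estimators is consistent at every point of a certain compact set.*

**Comparison of results:** For the unit ball of $R^k$ and $h\le1$, volume estimates give $\delta_n(h)\asymp he^{-nh^2/k}$. With $u=\sqrt n\,h$,
$$p_n(h)\asymp\min\{1,\ u^2e^{-2u^2/k}\}.$$
The inequality of Kallianpur & Selukar also loses a factor of order $k$ in the exponent. Under H1 and H2, no estimator avoids this loss. Their moment condition C1 is a different hypothesis, and our lower bounds make no claim about it.

For the cube (1.1), $\log N(\Theta_s,\delta)\asymp\delta^{-1/s}$. The pigeonhole principle gives, for any compact $\Theta$,
$$N(\Theta,\delta)/N(\Theta,h/2)\le M(h,\delta)\le N(\Theta,\delta).\tag{3.1}$$
So for $h$ above a constant multiple of $n^{-s/(2s+1)}$,
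$$p_n(h)\asymp\min\{1,\ n(nh^2)^{-2s}\}.$$
The guaranteed tail is only polynomial. For $s>\frac12$ the guaranteed rate in probability is $n^{-(2s-1)/(4s)}$, whose exponent lies strictly between that of Kallianpur & Selukar and the classical one.

For $s\le\frac12$ we have $\gamma(\Theta_s)>0$. Every nonempty relatively open subset of $\Theta_s$ contains a section obtained by fixing finitely many coordinates, and so has the same $\gamma$. Taking closures does not change $\gamma$, so Baire's theorem shows that the condition in Theorem 3.2 (i) fails.

Families of pairwise singular laws from which the parameter cannot be recovered are known; see Mauldin, Preiss & von Weizsäcker (1983). The point of Theorem 3.3 is that nearly Gaussian affinities at every sample size do not exclude them.

**Proofs:** The first lemma uses the penalized likelihood of Barron & Cover (1991).

**Lemma 3.1** *Assume H1 and H2. Let $S\subset\Theta$ be finite, with positive weights $\pi$, and let $\hat\theta$ maximize $\pi(t)^2f^n(X,t)$ over $S$. If $t\in S$, $\theta\in\Theta$ and $\|\theta-t\|\le\delta$, then*
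$$P^n_\theta\{\|\hat\theta-t\|>h\}\le4Bn\delta^2+2\sum_{t'\in S,\ \|t'-t\|>h}\frac{\pi(t')}{\pi(t)}\,e^{-An\|t'-t\|^2}.$$

**Proof** Markov's inequality gives $P^n_t\{\hat\theta=t'\}\le\rho_n(t,t')\pi(t')/\pi(t)$. For every event $U$, $P_\theta^n(U)\le2P^n_t(U)+2\|\psi_\theta-\psi_t\|^2$. ∎

For the lower bounds, let $\epsilon=\min\{1/3,1/(4\sqrt A)\}$. Given $a,b\in\Theta$ with $\|a-b\|=h$, put
$$t_0(x)=\epsilon x+(1-\epsilon)a,\qquad t_1(x)=t_0(x)+2\epsilon(b-a).$$
Both maps send $\Theta$ into itself. If $\|x-y\|\le h$, then
$$\epsilon h\le\|t_0(x)-t_1(y)\|\le3\epsilon h.\tag{3.2}$$

**Lemma 3.2** *Let $S\subset\Theta$ be finite and $\delta$-separated, with diameter at most $h$ and $\log|S|\ge nh^2$. Put $\kappa=\min\{\pi/4,\ \frac14\epsilon\delta\sqrt{(B-A)n}\}$. There is a model obeying H1 and H2 on $\mathbf H$ such that, for every event $U$,*
$$\frac1{|S|}\sum_{x\in S}\big[P^n_{t_0(x)}(U^c)+P^n_{t_1(x)}(U)\big]\ge\sin^2\kappa .$$

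**Proof** Let $T_i=t_i(S)$, $T=T_0\cup T_1$ and $r=\epsilon\delta/4$. The set $T$ is $4r$-separated. Put
$$\phi(\theta)=\kappa\,(1-\operatorname{dist}(\theta,T)/r)_+ .$$
Where $\phi(\theta)>0$, let $t(\theta)$ be the nearest point of $T$. The observation is of one of two kinds, and its kind is reported.

- With probability $\cos^2\phi(\theta)$, we observe $\theta$ in white noise of precision $8An$.
- Otherwise we observe $\theta-t(\theta)$ in such noise, together with a pair in $T_0\times T_1$. One member of the pair is $t(\theta)$. The other is drawn uniformly from the opposite set.

Write $d=\|\theta-\theta'\|$, $G=e^{-And^2}$, $\phi=\phi(\theta)$ and $\phi'=\phi(\theta')$. We use $\cos x\ge e^{-x^2}$ for $|x|\le\pi/4$.

If $\phi\phi'=0$ or $t(\theta)=t(\theta')$, then $\rho_n=G\cos(\phi-\phi')$. Since $|\phi-\phi'|\le\kappa d/r$,
$$G\,e^{-\kappa^2d^2/r^2}\le\rho_n\le G.\tag{3.3}$$
Otherwise $2r\le d\le4\epsilon h$. The two laws of the pair then have affinity at most $1/|S|\le e^{-nh^2}\le G$. Hence
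$$G\cos\phi\cos\phi'\le\rho_n\le G\cos(\phi-\phi'),$$
and (3.3) holds again. As $\kappa^2/r^2\le(B-A)n$, H1 and H2 follow.

If $\theta$ is uniform on $T_0$, then with probability $\sin^2\kappa$ we observe pure noise and a uniform pair. The same is true if $\theta$ is uniform on $T_1$. So the two mixtures have a common part of mass $\sin^2\kappa$. ∎

**Proof of Theorem 3.1** Put $m=nh^2\ge1$. Since $\Theta$ contains a segment of length $h$, we have $he^{-m}\le\delta_n(h)\le h$. In particular $e^{-2m}\le p_n(h)$.

(i) Let $\delta=2\delta_n(h)$. If $\delta>h/4$, then $p_n(h)\ge1/64$ and there is nothing to prove. Otherwise $M(h,h/4)\le M(h,\delta)<e^m$.

Shrinking towards a point of $\Theta$ shows that $M(r,r/4)<e^m$ for all $r\ge h$. So a subset of $\Theta$ of diameter at most $r$ is covered by fewer than $e^m$ sets of diameter at most $r/2$. By induction, $M(2^jh,\delta)\le e^{(j+1)m}$.

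Take for the sieve a maximal $\delta$-separated subset of $\Theta$, with equal weights. Apply Lemma 3.1 and group the points $t'$ into dyadic shells:
$$P^n_\theta\{\|\hat\theta-\theta\|>2^{j_0}h+\delta\}\le16Bn\,\delta_n(h)^2+2\sum_{j\ge j_0}e^{(j+3-A4^j)m}.$$
The sum is at most $e^{-2m}$ for a suitable $j_0=j_0(A)$.

(ii) Apply Lemma 3.2 with $\delta=\delta_n(h)/2$ and $U=\{\operatorname{dist}(\hat\theta,t_0(S))<\epsilon h/2\}$. By (3.2), at some parameter the error is at least $\epsilon h/2$ with probability at least $\frac12\sin^2\kappa\ge c\,p_n(h)$. ∎

**Proof of Theorem 3.2** (i) Suppose the condition holds. For each $j$, write $\Theta=\bigcup_i\Theta_{ij}$ with $\gamma(\Theta_{ij})\le j^{-3}$. For $i,j\le n$, spread weight $2^{-i-j}$ evenly over a maximal $(j\sqrt n)^{-1}$-separated subset of $\Theta_{ij}$. Use the estimator of Lemma 3.1.

Fix $\theta$ and $j$. For large $n$, some point within $(j\sqrt n)^{-1}$ of $\theta$ has weight at least $e^{-2n/j}$. So if $2/j<Ah^2$,
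$$\limsup_nP^n_\theta\{\|\hat\theta-\theta\|>2h\}\le4B/j^2 .$$
Letting $j\to\infty$ proves consistency.

Now suppose the condition fails for some $\eta$. Remove from $\Theta$ all relatively open sets that are countable unions of sets with $\gamma\le\eta$. By separability, the part removed is itself such a union. What remains is therefore a nonempty closed set $F$, all of whose nonempty relatively open subsets have $\gamma>\eta$.

Choose $a,b\in\Theta$ with $0<h=\|a-b\|\le\sqrt{\eta/2}$. Replacing $F$ by the closure of a small relatively open subset, we may assume that $\operatorname{diam}F\le h$. Let $F_1,F_2,\dots$ list a countable base of nonempty open sets of $F$, each infinitely often. Since $\gamma(F_i)>\eta$, there are $n_1<n_2<\cdots$ and finite $n_i^{-1/2}$-separated sets $S_i\subset F_i$ with $\log|S_i|\ge n_ih^2$.

For $n=n_i$, use the model of Lemma 3.2 built on $S_i$. Its $\kappa$ does not depend on $i$. For other $n$, use white noise of precision $8An$.

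Suppose that $\hat\theta_n$ is consistent, and put $U_n=\{\operatorname{dist}(\hat\theta_n,t_0(F))<\epsilon h/2\}$. The functions
$$\alpha_n(x)=P^n_{t_0(x)}(U_n^c)+P^n_{t_1(x)}(U_n)$$
are continuous on $F$ by H1, and tend to zero pointwise by (3.2). By Baire's theorem, there is a nonempty open subset of $F$ on which $\alpha_n\le\frac12\sin^2\kappa$ for all large $n$. It contains infinitely many $S_i$, contradicting Lemma 3.2.

(ii) If $\gamma(\Theta)=0$, then $p_n(h)\to0$ for each fixed $h$. Apply Theorem 3.1 (i) with $h$ tending to zero slowly.

If $\gamma(\Theta)>2\eta>0$, take $\delta_i\to0$ with $\log N(\Theta,\delta_i)\ge2\eta\delta_i^{-2}$, and put $n_i=\lceil\delta_i^{-2}\rceil$. For small fixed $h$, (3.1) gives $p_{n_i}(h)=1$ for large $i$. Apply Theorem 3.1 (ii). ∎

**Proof of Theorem 3.3** Put $r_l=R2^{-l}$. Choose $R$ and $1=n_1<n_2<\cdots$ so that $4/r_l^2\le\omega_{n_l}$ for all $l\ge1$. From an orthonormal basis take a vector $e$ and disjoint finite sets $E_l$, not containing $e$, with
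$$\log|E_l|\ge64AR^2n_{l+1}.$$
Let $\theta^{(l)}$ be the projection of $\theta$ on the span of $E_l$. The set $T_l=3r_lE_l$ is $4r_l$-separated. Define the compact set
$$K=\Big\{\pm2Re+\sum_{l\ge1}t_l:\ t_l\in T_l\Big\}$$
and the angles
$$\phi_0(\theta)=\frac\pi4\Big(1-\frac{\operatorname{dist}(\theta,K)}R\Big)_+,\qquad\phi_l(\theta)=\frac\pi2\Big(1-\frac{\operatorname{dist}(\theta^{(l)},T_l)}{r_l}\Big)_+ .$$
Where $\phi_0>0$ we have $\|\theta\|<4R$ and $|\langle\theta,e\rangle|>R$. There let $\sigma(\theta)$ be the sign of $\langle\theta,e\rangle$.

Let $O$ be the random isometry that permutes each $E_l$ uniformly and independently, and fixes the other basis vectors. Put $\Psi(\theta)=\theta-2Re$ if $\sigma(\theta)=1$, and $\Psi(\theta)=O(\theta+2Re)$ if $\sigma(\theta)=-1$.

The first observation reports which of two regimes is in force.

- With probability $\cos^2\phi_0(\theta)$, the observations are independent white noise observations of $\theta$, each of precision $8A$.
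- Otherwise the first observation also reports $O$, and the white noise observations are of $\Psi(\theta)$. At each time $n_l$ a message is added, using an independent coin. It is $\sigma(\theta)$ with probability $\cos^2\phi_l(\theta)$, and otherwise the point of $T_l$ nearest to $\Psi(\theta)^{(l)}$.

Let $n_l\le n<n_{l+1}$, $d=\|\theta-\theta'\|$ and $G=e^{-And^2}$. Primes denote values at $\theta'$. The first regime alone gives $\rho_n\ge G/2$. We claim that also
$$G\,(1-2d^2/r_l^2)\le\rho_n\le G.\tag{3.4}$$

If $\phi_0\phi_0'=0$, then $\rho_n=G\cos(\phi_0-\phi_0')$, and $1-\cos(\phi_0-\phi_0')\le d^2/r_l^2$. So assume that $\phi_0\phi_0'>0$.

If the signs agree, $\Psi$ preserves the distance between $\theta$ and $\theta'$. Therefore
$$\rho_n=G\Big(\cos\phi_0\cos\phi_0'+\sin\phi_0\sin\phi_0'\prod_{i\le l}a_i\Big),$$
where $a_i$ is the affinity of the $i$-th messages. Either $a_i=\cos(\phi_i-\phi_i')$, or $\theta^{(i)}$ and $\theta'^{(i)}$ lie within $r_i$ of different points of $T_i$ and so are at least $2r_i$ apart. In both cases
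$$1-a_i\le2\|\theta^{(i)}-\theta'^{(i)}\|^2/r_i^2 .$$
These terms sum to at most $2d^2/r_l^2$, and $\sin\phi_0\sin\phi_0'\le\frac12$. This gives (3.4).

If the signs differ, then $2R\le d\le8R$, so the lower bound in (3.4) is trivial. Given $O$, the $l$-th messages have singular laws unless $O$ matches the two nearest points of $T_l$. This has probability $1/|E_l|\le G$. Hence $\rho_n\le G\cos(\phi_0-\phi_0')\le G$.

Since $\max(\frac12,1-x)\ge e^{-2x}$ for $x\ge0$, we obtain $\rho_n\ge Ge^{-4d^2/r_l^2}\ge Ge^{-\omega_nd^2}$.

Finally, draw $\theta$ from $K$ with the sign and the $t_l$ independent and uniform. The second regime has probability $\frac12$, and in it the sign is never announced. The data then depend only on $(O,\Psi(\theta))$ and the noise, which together are independent of the sign. So every guess of the sign, even one based on the whole sequence, is wrong with probability at least $\frac14$. By dominated convergence, no sequence of estimators is consistent on all of $K$. ∎

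## IV. Drift, intensity and a dependent point process

The first example of Kallianpur & Selukar consists of $n$ independent paths of
$$dx_t=\theta_tx_t\,dt+dW_t,\qquad0\le t\le1,$$
where $x_0$ is $N(0,\sigma_0^2)$ and independent of $W$.

**Theorem 4.1** *If $\sigma_0^2>0$, this model satisfies H1, H2 and H3 on every ball of $L^2[0,1]$, with constants depending only on $\sigma_0$ and the radius.*

Theorem 2.3 then gives the rate $n^{-s/(2s+1)}$ uniformly on Hölder balls of every order $s>0$. This rate can also be reached through the theory for independent observations. Theorem 2.1 adds the exact order of the Bayes risk for every log-concave prior of bounded support.

Their second example consists of $n$ independent Poisson processes. Write the intensity as $\theta^2$, with $\theta\ge0$ in $L^2[0,1]$. Then $\rho_n=\exp(-\frac n2\|\theta-\theta'\|^2)$, so Theorem 2.1 holds with $A=B=\frac12$. The intensities may vanish or be unbounded, although H3 then fails.

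The third example is a single configuration of repelling points, for which affinities can be computed by linear algebra. Let $\Theta=[-1,1]^n$, with the histogram norm $\|\theta\|^2=n^{-1}\sum\theta_i^2$. Let $D_\theta$ be the $2n\times2n$ block diagonal matrix with blocks
$$\begin{pmatrix}\theta_i&-1\\-1&-\theta_i\end{pmatrix}.$$
Form $\Delta_\theta$ by adding entries $-\frac12$ at $(2i,2i+1)$ and $(2i+1,2i)$ for $i<n$. By Weyl's inequality, $\Delta_\theta$ has $n$ eigenvalues at most $-\frac12$ and $n$ at least $\frac12$. Let $Q_\theta$ be the projection on its negative eigenspace. We observe one draw of the determinantal point process with kernel $Q_\theta$.

**Theorem 4.2** *This model satisfies H1 and H2 with absolute constants. Hence $r_n(\Pi)\asymp\sum_j\min(\lambda_j,1/n)$ for every log-concave prior on $\Theta$.*

**Proof of Theorem 4.1** If $\|\theta\|\le R$, the variance $\sigma_\theta^2(t)$ of $x_t$ lies between $\sigma_0^2e^{-2R}$ and $(\sigma_0^2+1)e^{2R}$. With $\bar\theta=(\theta+\theta')/2$, Girsanov's formula gives
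$$KL(P^n_\theta,P^n_{\theta'})=\frac n2\int(\theta-\theta')^2\sigma_\theta^2\,dt,\qquad\rho_n=\Big[E_{\bar\theta}\exp\Big(-\frac18\int(\theta-\theta')^2x^2dt\Big)\Big]^n .$$
The first identity proves H3, and hence H1. A centered Gaussian process $y$ with $\tau=E\int y^2dt$ satisfies $E\exp(-\int y^2dt)\le\exp(-\tau/(1+2\tau))$ (Kallianpur & Selukar (1989), Lemma 3.2). With the second identity, this proves H2. ∎

**Proof of Theorem 4.2** Let the columns of $U_\theta$ be an orthonormal basis of the range of $Q_\theta$. The probabilities of the configurations are the squared $n\times n$ minors of $U_\theta$. These minors form the lowest eigenvector of the additive action of $\Delta_\theta$ on the $n$-th exterior power. That matrix is irreducible with nonpositive off-diagonal entries, so by the Perron–Frobenius theorem the minors have one sign. The Cauchy–Binet formula gives
$$\rho_n=|\det U_\theta^\top U_{\theta'}|=\prod_j\cos\alpha_j ,$$
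where the $\alpha_j$ are the principal angles between the two ranges. With $z=\sum_j\sin^2\alpha_j=\frac12\|Q_\theta-Q_{\theta'}\|^2_{HS}$, it follows that
$$1-z\le\rho_n\le e^{-z/2}.$$

The sine theorem of Davis & Kahan (1970) bounds the sines, in operator or Hilbert–Schmidt norm, by the norm of the perturbation divided by the gap between the negative spectrum of one matrix and the positive spectrum of the other. For $\Delta_\theta$ and $\Delta_{\theta'}$ it gives $z\le2n\|\theta-\theta'\|^2$, which proves H1.

For $\Delta_\theta$ and $D_\theta$ it shows that $Q_\theta$ is within $\frac13$, in operator norm, of the negative projection of $D_\theta$. Hence
$$(Q_\theta)_{2i-1,2i}\ge\frac1{2\sqrt{1+\theta_i^2}}-\frac13>\frac1{50}.$$
Now use the commutator identity
$$[\Delta_{\theta'}-\Delta_\theta,\,Q_\theta]=[\Delta_{\theta'},\,Q_\theta-Q_{\theta'}].$$
The $(2i-1,2i)$ entry on the left is $2(\theta_i'-\theta_i)(Q_\theta)_{2i-1,2i}$. Since $\|\Delta_{\theta'}\|\le2$, the right side has Hilbert–Schmidt norm at most $4\|Q_\theta-Q_{\theta'}\|_{HS}$. So $z\ge cn\|\theta-\theta'\|^2$ for an absolute $c>0$, which proves H2. ∎
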